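# The Price of Matching Two Regularizers in Multiple Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dirty model of Jalali, Ravikumar and Sanghavi combines two norms into one convex program for multi-task regression, so as to need no more samples than the better of the two. We ask how far such a guarantee extends to other pairs of norms, when any convex regularizer may be used to match them.

Consider $r\ge2$ tasks with $p$ features and independent Gaussian designs. Take all matrices that one of two norms recovers from $n$ samples per task with condition number $\kappa$, where $\kappa$ is at least a fixed power of $pr$. We show that, for the worst pair of norms, the best single convex regularizer needs $\Theta(\min\{p,\,rn\log\kappa\})$ samples per task to recover these matrices. Without a bound on $\kappa$, two samples can turn into $p$. A loss occurs even for two weighted $\ell_1/\ell_\infty$ norms and fully shared supports, where no convex regularizer improves on separate Lassos to first order. Finally, for sums of two structures, good conditioning and near orthogonality do not prevent an almost complete failure.

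## I. Introduction: Motivation and Setup

*Choosing a regularizer.* A structured parameter can be recovered from few linear measurements by minimizing a norm suited to its structure [5], [6]. In multi-task regression several norms compete, and the right choice depends on the unknown parameter. For example, the $\ell_1/\ell_\infty$ norm beats the Lasso when the tasks share most of their features, and loses to it when they share few [2].

*The dirty model.* Jalali, Ravikumar and Sanghavi [1] avoid this choice by writing the parameter as a sum of two matrices and giving each its own norm. Take two tasks with $s$ features each, of which a fraction $\alpha$ are shared with nearly equal magnitudes. They give a threshold of about $(2-\alpha)s\log p$ samples, whereas the two separate norms have constants $2$ and $4-3\alpha$. They present this as a first case of a general question, that of estimating parameters which do not belong cleanly to one structural class.

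*Our results.* We determine what it costs in general for one convex program to do the work of two. The cost is a factor of order $r\log\kappa$ in sample size, where $\kappa$ measures how stably the given norms succeed. The lower bound holds for every convex regularizer, and hence for dirty models with any number of components. We also exhibit a loss for ordinary block norms, and show that sums of structures can behave much worse than unions.

Section II gives the set-up and Section III the results. Sections IV and V contain the proofs. The standard facts (F1)–(F6) that they use are stated in the Appendix.

**Notation:** A matrix $\Theta\in\mathbb R^{p\times r}$ has rows $\theta_j$ and columns $\theta^{(k)}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\Theta\|_{1,\infty}=\sum_j\|\theta_j\|_\infty$. The vector $g$ is standard Gaussian, and $\omega(V)=\mathbb E\max_{v\in V}\langle g,v\rangle$. The letters $c,C$ denote positive absolute constants.

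## II. Problem Set-up and Our Construction

*Multiple regression.* We observe
$$y^{(k)}=X^{(k)}\bar\theta^{(k)},\qquad k=1,\dots,r,$$
where the $X^{(k)}\in\mathbb R^{n\times p}$ are independent and have i.i.d. $N(0,1)$ entries. Let $\mathcal N$ be the space of matrices $\Delta$ with $X^{(k)}\delta^{(k)}=0$ for all $k$.

*Regularizers.* A regularizer is any convex function $f:\mathbb R^{p\times r}\to\mathbb R$ chosen independently of the data. It may depend on the dimensions, the sample size and the class of signals. The dirty model corresponds to
$$f(\Theta)=\min_{S+B=\Theta}\ \lambda_s\|S\|_{1,1}+\lambda_b\|B\|_{1,\infty},$$
where $\|S\|_{1,1}$ is the sum of the absolute entries.

**Exact recovery:** We say that $f$ *recovers* $\Theta$ if $f(\Theta+\Delta)>f(\Theta)$ for all nonzero $\Delta\in\mathcal N$. That is, minimizing $f$ subject to the noiseless measurements of $\Theta$ returns $\Theta$. This notion also constrains noisy estimators. If $\widehat\Theta$ is the unique minimizer of
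$$\frac1{2n}\sum_k\|y^{(k)}-X^{(k)}\theta^{(k)}\|^2+\lambda f(\Theta)\tag{1}$$
for any responses and any $\lambda>0$, then $f$ recovers $\widehat\Theta$.

**Stable recovery:** For a norm $f$, let $L(f)=\max_{\|\Theta\|=1}f(\Theta)$. For $\kappa\ge1$, we say that $f$ *$\kappa$-recovers* $\Theta$ if
$$f(\Theta+\Delta)\ge f(\Theta)+\frac{L(f)}{\kappa}\|\Delta\|\qquad\text{for all }\Delta\in\mathcal N.\tag{2}$$
This is the usual sharp-minimum condition [16]. It implies $\|E\|\le(1+\kappa)\operatorname{dist}(E,\mathcal N)$ whenever $f(\Theta+E)\le f(\Theta)$, so $\kappa$ bounds the amplification of noise.

A recovery statement holds *from $n$ samples* if it has probability at least $1/2$ with $n$ samples per task. Define $n^*(p,r,n,\kappa)$ as the least $n'$ with the following property.

> For every two norms $f_1,f_2$, there is one regularizer that recovers, from $n'$ samples, each matrix that $f_1$ or $f_2$ $\kappa$-recovers from $n$ samples.

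Always $n^*\le p$. A general guarantee of the kind sought in [1] would say that $n^*\le n$.

### A. Our Construction

Split the tasks into sets $I$ and $J$, with $|J|=\lfloor r/2\rfloor$. Rescaling a task does not change $\mathcal N$. A task with small coefficients is therefore fully informative, provided the regularizer gives it enough weight.

In our first class of signals, one task in $I$ is large and the tasks in $J$ carry faint information about it. In the second class the roles are exchanged. One norm magnifies $J$, and the other magnifies $I$. However, a convex set containing both classes is thick in the directions of every task. The sublevel sets of a single regularizer therefore cannot use the faint information.

## III. Main Results and Their Consequences

Theorem 1 determines $n^*$ up to absolute constants. Theorem 2 gives an example with block norms, in which the barrier has a sharp constant. Theorem 3 concerns sums of structures.

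*Comparisons.* Particular block norms are known to lose their advantage when magnitudes or supports differ across tasks [2]–[4]. For signals with several structures at once, [7]–[9] give lower bounds for combinations of the given norms, such as sums and maxima. Those results do not constrain other convex regularizers.

Barriers for general convex penalties are proved in [11], [12], for a single design and against a Bayesian message-passing benchmark. Optimal regularizers for uniform recovery are studied in [10]. Positive results for superpositions [13]–[15] assume incoherence conditions on the norms or their descent cones, or a random orientation. To our knowledge, neither bound on $n^*$ below was known.

### A. The Price of Matching Two Norms

**Theorem 1.** *Let $r\ge2$, $2\le n\le p$ and $\kappa\ge(pr)^{18}$, and put $q_*=\min\{p,\,rn\log\kappa\}$. Then*
$$c\,q_*\le n^*(p,r,n,\kappa)\le C\,q_*.$$
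*More precisely:*

**(Failure)** *There are two norms and a finite set $\mathcal S$ with the following properties. With $n$ samples per task, with probability at least $0.9$, the first norm $\kappa$-recovers every matrix in a fixed part of $\mathcal S$ and the second $\kappa$-recovers all the others. With $n'\le cq_*$ samples per task, every regularizer has a matrix in $\mathcal S$ that it recovers with probability at most $2e^{-cq_*}$. Moreover, $n^*=p$ once $\kappa$ is large enough in terms of $p$ and $r$.*

**(Success)** *For any $K$ norms and any $\kappa\ge1$, there is a norm $f$ with the following property. If one of the $K$ norms $\kappa$-recovers $\bar\Theta$ from $n$ samples, and*
$$n'\ge C\big(rn\log(\kappa pr)+\log(K/\varepsilon)\big),\qquad 0<\varepsilon<1,$$
*then with $n'$ samples per task, $f$ $(2\sqrt{pr})$-recovers $\bar\Theta$ with probability at least $1-\varepsilon$.*

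**Remark:** The loss comes from using a single regularizer. One could instead run both programs and compare their outputs on one fresh noiseless sample per task, which almost surely rejects a wrong output. That procedure needs only $n+1$ samples.

We do not determine the best constants $c,C$. The norm in the success part is obtained by an existence argument, and we do not claim that it can be evaluated efficiently.

### B. Two Block Norms and Fully Shared Supports

The norms that attain the lower bound of Theorem 1 are built for that purpose. The next result uses only weighted $\ell_1/\ell_\infty$ norms.

Let $0<a<1$, and let $v_k\in\mathbb R^r$ have entry $1$ at position $k$ and $a$ elsewhere. Let $\mathcal S$ consist of the matrices $tv_k^\top$, where $1\le k\le r$ and $t\in\{0,\pm1\}^p$ has $s$ nonzero entries. All tasks thus have the same signed support. Let $D_J$ be the diagonal matrix with entries $1/a$ on $J$ and $1$ elsewhere, and define $D_I$ likewise. Put
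$$f_1(\Theta)=\|\Theta D_J\|_{1,\infty},\qquad f_2(\Theta)=\|\Theta D_I\|_{1,\infty},\qquad r_0=\lfloor r/2\rfloor+1.$$

**Theorem 2.** *Suppose $s\to\infty$, $\log s=o(\log p)$, $2\le r\le s$ and $ra\to0$. Fix $\varepsilon>0$.*

**(Success)** *If $n\ge(1+\varepsilon)s\big(2+\sqrt{(2\log p)/r_0}\big)^2$, then each $tv_k^\top\in\mathcal S$ is recovered with probability tending to one, by $f_1$ if $k\in I$ and by $f_2$ if $k\in J$.*

**(Failure)** *If $n\le(2-\varepsilon)s\log p$, then every regularizer $f$ has a matrix $\bar\Theta\in\mathcal S$ with the following property. With probability tending to one, $f$ recovers no $\Theta$ with $\operatorname{Supp}(\Theta)\subseteq\operatorname{Supp}(\bar\Theta)$ and $\|\Theta-\bar\Theta\|_\infty\le a$.*

**Remark:** The constant $2$ is sharp, since separate $\ell_1$ minimization succeeds with $(2+\varepsilon)s\log p$ samples. The appropriate block norm needs only $(1+o(1))s\log p$ samples when $r=2$, and $O(s)$ when $r\ge\log p$.

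**Remark:** The set $\mathcal S$ may be multiplied by any positive constant. The failure statement therefore rules out, for the noisy program (1), the combination of uniqueness, support recovery and bounded $\ell_\infty$ error considered in [1].

In particular, the constant $4-2\sqrt2$ that [1, Corollary 4] assigns to these matrices for $r=2$ cannot hold as stated. The proof there replaces the dual variance of each task by the average over both tasks. That step is valid when each task has the larger entry equally often. Theorem 2 shows that changing the regularizer cannot remove the need for a hypothesis on the magnitudes.

### C. Sums of Two Structures

Dirty models are also intended for signals that are sums of structured parts. For these there is no analogue of the upper bound in Theorem 1, even with one task.

**Theorem 3.** *Let $r=1$, $p\ge6$ and $0<\varepsilon<1$. There are a finite set $\mathcal A\subset\mathbb R^p$, a two-dimensional subspace $\mathcal B$, and norms $f_1,f_2$ such that:*

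*(a) With four samples, with probability at least $0.9$, $f_1$ $(60p^3)$-recovers every point of $\mathcal A$ and $f_2$ $(60p^3)$-recovers every point of $\mathcal B$.*

*(b) For $x,x'\in\mathcal A$ and $z\in\mathcal B$, we have $|\langle x-x',z\rangle|\le\varepsilon\|x-x'\|\|z\|$. On $\mathcal A+\mathcal B$, the last $p-4$ coordinates are an $\varepsilon$-Lipschitz function of the first two.*

*(c) With $p-5$ samples, every regularizer has a point of $\mathcal A+\mathcal B$ that it recovers with probability at most $\varepsilon$.*

**Remark:** For small $\varepsilon$, part (b) and Lemma 3 below show that four samples determine every point of $\mathcal A+\mathcal B$ with probability at least $0.9$. So the incoherence assumptions of [13]–[15] cannot be replaced by near orthogonality of the signal classes themselves.

## IV. Proof Outline

### A. Definitions and Setup

Let $\mathcal T=-\mathcal T$ be a finite set of unit vectors in $\mathbb R^p$, and put
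$$Q=\operatorname{conv}\{te_k^\top:\ t\in\mathcal T,\ 1\le k\le r\}.$$
A matrix lies in $\eta Q$ if its columns satisfy $\theta^{(k)}\in\eta_k\operatorname{conv}\mathcal T$, with $\eta_k\ge0$ and $\sum_k\eta_k\le\eta$. For $0<\eta<1/2$, let $E_{k,t}$ be the event that
$$X^{(k)}t=X^{(k)}t'\quad\text{for some }t'\in(1-2\eta)\operatorname{conv}\mathcal T.$$
This event involves only one task.

The next lemma compares a sublevel set with a convex hull of signals. The same comparison underlies the reduction to atomic norms in [10, Lemma 4].

**Lemma 1.** *For every regularizer $f$ there is a deterministic pair $(k,t)$ such that, on $E_{k,t}$, $f$ recovers no matrix in $te_k^\top+\eta Q$.*

*Proof.* For each pair $(k,t)$, choose a minimizer of $f$ on the compact set $te_k^\top+\eta Q$. Let $Q'$ be the convex hull of these minimizers. Then $Q\subseteq Q'+\eta Q$, and comparing support functions gives $(1-\eta)Q\subseteq Q'$.

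Choose $(k,t)$ for which the minimum is largest, and call that minimum $\phi$. By convexity, $f\le\phi$ on $(1-\eta)Q$.

On $E_{k,t}$, the matrix $\Delta=(t'-t)e_k^\top$ lies in $\mathcal N$. It is nonzero because $\|t'\|<1$. For every $\Theta\in te_k^\top+\eta Q$, we have
$$\Theta+\Delta\in t'e_k^\top+\eta Q\subseteq(1-\eta)Q.$$
Hence $f(\Theta+\Delta)\le\phi\le f(\Theta)$. ∎

**Lemma 2.** *Let $V\subseteq\operatorname{conv}\mathcal T$ be a finite symmetric set of vectors of norm $R$, and let $\tau\ge0$. With $n$ samples per task, $\mathbb P(E_{k,t})\ge1-2e^{-\tau^2/2}$ provided that*
$$\sqrt n+\tau\le\frac{(1-2\eta)\,\omega(V)}{1+R}.$$

*Proof.* Put $b=\sqrt n+\tau$. By (F1) and (F3), with the stated probability,
$$\|X^{(k)}t\|\le b\qquad\text{and}\qquad\min_{\|z\|=1}\max_{v\in V}\langle z,X^{(k)}v\rangle\ge\omega(V)-Rb.$$
The second inequality says that $X^{(k)}\operatorname{conv}V$ contains the centered ball of radius $\omega(V)-Rb$. By assumption, $(1-2\eta)(\omega(V)-Rb)\ge b$. ∎

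**Lemma 3.** *Let $n\le p$ and $\Gamma=10rp^3$. With probability at least $0.9$, for every $k$ and every $\delta\in\ker X^{(k)}$,*
$$\|(\delta_1,\dots,\delta_n)\|\le\Gamma\,\|(\delta_{n+1},\dots,\delta_p)\|.$$

*Proof.* Write $X^{(k)}=[X_1\ X_2]$ with $X_1$ square. By Cramer's rule, each entry of $X_1^{-1}X_2$ is a ratio of two independent standard normals. It therefore exceeds $u$ in absolute value with probability at most $1/u$.

There are at most $rp^2$ such entries over all tasks. With probability at least $0.9$ they are all at most $10rp^2$ in absolute value. Each $X_1^{-1}X_2$ then has operator norm at most $\Gamma$. ∎

### B. Proof Overview

The lower bounds in Theorems 1 and 2 have two steps.

**STEP 1:** Perturb each $te_k^\top$ slightly in the other tasks, so that one of two norms recovers it from few samples.

**STEP 2:** Apply Lemmas 1 and 2, which show that a single regularizer cannot benefit from all these perturbations.

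For the upper bound, we transport the Gaussian measure onto a prior on the signals. The cells of the transport serve as subdifferentials of a new regularizer. An entropy argument shows that these cells are, on average, close to a fresh Gaussian vector. Separation and compactness remove the prior, and Gordon's comparison converts the result into a sample size.

## V. Proofs

### A. Proof of Theorem 1 (Failure)

**Proposition 1.** *Let $r\ge2$, $2\le n\le p$ and $0<a\le1$. There are matrices*
$$\Theta_{k,t}=te_k^\top+a\ell_{k,t},\qquad 1\le k\le r,\quad t\in\mathcal T,$$
*where $\|\ell_{k,t}\|=1$ and $\ell_{k,t}$ is supported on the first $n$ rows, and norms $f_1,f_2$ with the following property. On the event of Lemma 3, $f_1$ $\kappa_0$-recovers every $\Theta_{k,t}$ with $k\in I$, and $f_2$ $\kappa_0$-recovers every $\Theta_{k,t}$ with $k\in J$, where*
$$\kappa_0=400(pr)^3a^{-1}|\mathcal T|^{12/(rn)}.$$

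*Proof.* We construct $f_1$. Let $U$ be the space of matrices supported on the first $n$ rows and the columns in $J$. Its dimension $D=n\lfloor r/2\rfloor$ satisfies $D\ge2$ and $D-1\ge rn/6$. Put $\sigma=(r|\mathcal T|)^{-1/(D-1)}$.

Take a maximal family of unit vectors in $U$ whose pairwise inner products have absolute value at most $1-\sigma^2/2$. The caps of Euclidean radius $\sigma$ around these vectors and their negatives cover the sphere. Each cap has normalized measure at most $\sigma^{D-1}/2$, so the family has at least $r|\mathcal T|$ members. Assign distinct members $\ell_x$ to the pairs $x=(k,t)\in I\times\mathcal T$, and put $A_x=te_k^\top$.

Decompose a matrix orthogonally as $(A,v,W)$. Here $A$ consists of the columns in $I$, $v\in U$, and $W$ contains the remaining entries. With $\beta=\sigma^2/4$ and $\Lambda=5\Gamma/a$, define
$$f_1(A,v,W)=\max_x\left[\frac{|\langle\ell_x,v\rangle|}{a}+\beta\left\|A-\frac{\langle\ell_x,v\rangle}{a}A_x\right\|\right]+\frac{\|v\|}{a}+\Lambda\|W\|.$$
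This is a norm, and $L(f_1)\le\beta+3/a+\Lambda\le2\Lambda$.

At $\Theta_x=(A_x,a\ell_x,0)$, the bracket indexed by $x$ equals $1$. Every other bracket is at most $1-\sigma^2/2+2\beta=1$. Hence $f_1(\Theta_x)=2$. Keeping only the bracket indexed by $x$, we obtain, for $\Delta=(A,v,W)$,
$$f_1(\Theta_x+\Delta)-f_1(\Theta_x)\ge\beta\|A\|-\frac3a\|v\|+\Lambda\|W\|.$$
If $\Delta\in\mathcal N$, Lemma 3 gives $\|v\|\le\Gamma\|W\|$. The right side is then at least $\beta\|A\|+\|v\|+\|W\|\ge\beta\|\Delta\|$. So (2) holds with condition number
$$\frac{2\Lambda}{\beta}=400rp^3a^{-1}(r|\mathcal T|)^{2/(D-1)}\le\kappa_0.$$

For $f_2$, exchange $I$ and $J$, and use $\lfloor r/2\rfloor$ of the columns in $I$ to define $U$. ∎

To deduce the failure statement, choose
$$q=\min\Big\{p,\Big\lfloor\frac{rn\log_2\kappa}{24}\Big\rfloor\Big\},\qquad\mathcal T=\{\pm q^{-1/2}\}^q\times\{0\}^{p-q},\qquad a=\frac1{4\sqrt{pr}}.$$
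Since $pr\ge4$ and $\kappa\ge(pr)^{18}$, we have $q\ge n$, $q\ge cq_*$, and
$$\kappa_0=1600(pr)^{7/2}\,2^{12q/(rn)}\le(pr)^9\sqrt\kappa\le\kappa.$$
Let $\mathcal S$ be the set of matrices in Proposition 1.

A vector $u$ supported on the first $q$ coordinates lies in $\sqrt q\,\|u\|\operatorname{conv}\mathcal T$. The column norms of $\ell_{k,t}$ sum to at most $\sqrt r$. Thus $\Theta_{k,t}\in te_k^\top+\frac14Q$.

Apply Lemmas 1 and 2 with $\eta=1/4$, $V=\mathcal T$, $R=1$ and $\omega(V)=\sqrt{2q/\pi}$. The condition of Lemma 2 holds for $n'\le q/144$ samples and $\tau=\sqrt q/12$. Every regularizer therefore recovers some member of $\mathcal S$ with probability at most $2e^{-q/288}$. This gives $n^*\ge cq_*$ when $q$ exceeds an absolute constant. For smaller $q$, it suffices that $n^*\ge1$.

For the last assertion, choose $\mathcal T$ so that $\operatorname{conv}\mathcal T$ contains the centered ball of radius $1-\eta$ in $\mathbb R^p$. Take $a$ small enough that $a\ell\in\eta Q$ for every matrix $\ell$ of unit norm. With $p-1$ samples, $\ker X^{(k)}$ is spanned by a uniformly random unit vector $\nu$. The choice $t'=t-\langle t,\nu\rangle\nu$ shows that $E_{k,t}$ occurs whenever
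$$\sqrt{1-\langle t,\nu\rangle^2}\le(1-2\eta)(1-\eta).$$
The probability of this inequality does not depend on $t$, and tends to one as $\eta\to0$. Fix $\eta$ so that it exceeds $1/2$. Lemma 1 then gives $n^*=p$ for all $\kappa\ge\kappa_0$. ∎

### B. Proof of Theorem 1 (Success)

Put $d=pr$ and $m=rn$, and identify matrices with vectors in $\mathbb R^d$. We may assume $n\le n'<p$, since with $p$ samples the null space is trivial. Normalize the given norms so that $L(f_i)=1$. Let $\mathcal A$ be the set of points that some $f_i$ $\kappa$-recovers from $n$ samples. This set is invariant under multiplication by nonzero scalars.

**Proposition 2.** *There are a number $\rho$ with $\rho^2\le C(m\log(\kappa d)+\log K)$ and a norm $f$ with $L(f)\le\sqrt d+\rho$ such that*
$$\mathbb E\operatorname{dist}(g,\partial f(x))^2\le\rho^2\qquad\text{for all }x\in\mathcal A.$$

The success statement follows from this proposition and Lemma 5 below, with $\tau^2=2\log((2r+1)/\varepsilon)$. Indeed $\rho\le\sqrt{n'}\le\sqrt d$, so $L(f)\le2\sqrt d$. Taking $K=2$ and $\varepsilon=1/2$ gives the upper bound on $n^*$.

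*Proof of Proposition 2.* For a finite set $\mathcal S\subseteq\mathcal A$ and a function $\psi:\mathcal S\to\mathbb R$, define
$$C_x(\psi)=\{z:\ \langle z,x\rangle-\psi(x)\ge\langle z,x'\rangle-\psi(x')\ \text{ for all }x'\in\mathcal S\},$$
$$c_x(\psi)=\mathbb E\operatorname{dist}(g,C_x(\psi))^2\in[0,\infty].$$
The inequalities defining $C_x(\psi)$ are linear in $(z,\psi)$, so $c_x$ is convex.

Lemma 4 below provides a number $\rho_0$, independent of $\mathcal S$, with $\rho_0^2\le C(m\log(\kappa d)+\log K)$ and the following property. For every strictly positive probability vector $\mu$ on $\mathcal S$, some $\psi$ satisfies
$$\sum_x\mu(x)c_x(\psi)\le\rho_0^2-1.\tag{3}$$

*Removing the prior.* The set of $u\in\mathbb R^{\mathcal S}$ that dominate $(c_x(\psi))_x$ for some $\psi$ is convex, nonempty, and contained in the nonnegative orthant. Suppose it misses the open convex set $\{u:\max_xu_x<\rho_0^2\}$. By separation, some probability vector $\mu$ satisfies $\langle\mu,u\rangle\ge\rho_0^2$ throughout it. Mixing $\mu$ with a small multiple of the uniform distribution then contradicts (3). So some $\psi$ has $c_x(\psi)\le\rho_0^2$ for every $x\in\mathcal S$.

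*Constructing a Lipschitz function.* Put $\Lambda=\sqrt d+\rho_0$ and
$$F(\theta)=\max_{\|z\|\le\Lambda}\ \min_{x\in\mathcal S}\big[\psi(x)+\langle z,\theta-x\rangle\big].$$
This is a maximum of affine functions of $\theta$, so it is convex and $\Lambda$-Lipschitz. Since $F(x)\le\psi(x)$, every $z\in C_x(\psi)$ with $\|z\|\le\Lambda$ belongs to $\partial F(x)$.

Let $\Pi$ be the projection onto $C_x(\psi)$, and let $\bar g$ be the projection of $g$ onto the ball of radius $\sqrt d$. Jensen's inequality gives $\|\Pi0\|\le\rho_0$, so $\|\Pi\bar g\|\le\Lambda$. Moreover,
$$\|g-\Pi\bar g\|\le\|g-\Pi g\|+\|g-\bar g\|,\qquad\mathbb E\|g-\bar g\|^2\le\operatorname{Var}\|g\|\le1.$$
Consequently, for all $x\in\mathcal S$,
$$\mathbb E\operatorname{dist}(g,\partial F(x))^2\le(\rho_0+1)^2.\tag{4}$$

*Constructing a norm.* Subtract a constant so that $F(0)=0$. The convex $\Lambda$-Lipschitz functions vanishing at zero form a compact set under locally uniform convergence. For each $x$, condition (4) defines a convex subset. This subset is closed, by Fatou's lemma and the fact that limits of subgradients are subgradients. The finite intersection property now gives one $F$ satisfying (4) for all $x\in\mathcal A$.

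By the invariance of $\mathcal A$, the functions $(F(t\theta)+F(-t\theta))/(2t)$ also satisfy (4) on $\mathcal A$, for every $t>0$. As $t\to\infty$ they increase to a seminorm $F_\infty$, which again satisfies (4). Take $f=F_\infty+\|\cdot\|$ and $\rho=\rho_0+2$. ∎

**Lemma 4.** *For every finite $\mathcal S\subseteq\mathcal A$ and every strictly positive probability vector $\mu$ on $\mathcal S$, there is a function $\psi$ with*
$$\sum_x\mu(x)c_x(\psi)\le3m+4B,\qquad B=m\log(3\kappa\sqrt d)+\log(4K\sqrt d)+2.$$

*Proof.* We write $H$ for discrete entropy and $h$ for differential entropy, taken in the relevant subspace. Put $h_k=\frac k2\log(2\pi e)$ and $d_0=d-m$. All differential entropies below are finite, because the conditional laws have bounded densities and finite second moments.

Let $G\sim N(0,I_d)$. By (F4), there is a $\psi$ for which the almost surely unique maximizer
$$\xi=\arg\max_{x\in\mathcal S}\ \langle G,x\rangle-\psi(x)$$
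has law $\mu$.

*Assigning a norm and a null space to each point.* For each $x\in\mathcal S$, fix an index $i(x)$ such that (2) holds for $f_{i(x)}$ at $x$ with probability at least $1/2$. By averaging, some realization $\mathcal N_1$ of the null space, of dimension $d_0$, satisfies (2) for at least half of the $\mu$-mass. Repeating on the remaining points gives deterministic subspaces $\mathcal N_1,\mathcal N_2,\dots$ and indices $j(x)$ such that (2) holds at $x$ for $f_{i(x)}$ and $\mathcal N_{j(x)}$.

Since $\mathbb P(j(\xi)>l)\le2^{-l}$, we have $\mathbb Ej(\xi)\le2$. By (F5), the pair $T=(i(\xi),j(\xi))$ satisfies
$$H(T)\le1+\log(2K).$$
Let $P$ be the orthogonal projector onto $\mathcal N_{j(\xi)}$, and let $P^\perp$ be its complement. Put
$$M=m-\mathbb E\|P^\perp G\|^2\le m,\qquad\text{so that}\qquad\mathbb E\|PG\|^2=d_0+M.$$

*Adding a random subgradient.* By (2), every vector in $\mathcal N_{j(\xi)}$ of norm at most $1/\kappa$ is a subgradient of the restriction of $f_{i(\xi)}$ to $\xi+\mathcal N_{j(\xi)}$. It therefore lies in $P\,\partial f_{i(\xi)}(\xi)$.

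Let $G'$ be an independent copy of $G$, and put $Z=PG'$ and $R=\lceil\|Z\|\rceil$. Let $Y$ be the vector of least norm such that
$$Y\in\kappa R\,\partial f_{i(\xi)}(\xi),\qquad PY=Z.$$
Then $\|Y\|\le\kappa R$, and $Y$ is independent of $G$ given $\xi$. By (F5), $H(R)\le1+\log(2\sqrt d)$. The vector $W=G+Y$ satisfies $\mathbb E\|W\|^2\le9\kappa^2d$.

The triple $(W,T,R)$ determines $\xi$. Indeed, $\xi$ is the unique maximizer of $\langle G,x\rangle-\psi(x)$, and it also maximizes $\langle Y,x\rangle-\kappa Rf_{i(\xi)}(x)$. So it is the unique maximizer over $\mathcal S$ of
$$\langle W,x\rangle-\psi(x)-\kappa Rf_{i(\xi)}(x).$$

*An upper bound on the entropy increase.* It follows that $I(\xi;W\mid T)\ge H(\xi)-H(T)-H(R)$. We also have $h(G\mid\xi)=h_d-H(\xi)$ and $h(W\mid\xi)=h(W\mid T)-I(\xi;W\mid T)$. Therefore
$$h(W\mid\xi)-h(G\mid\xi)\le h(W\mid T)-h_d+H(T)+H(R).$$
Now $\mathbb E\|PW\|^2=2d_0+M$, so (F5) gives
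$$h(PW\mid T)\le h_{d_0}+\frac{d_0}2\log2+\frac M4,\qquad h(P^\perp W\mid T)\le h_m+m\log(3\kappa\sqrt d).$$
By subadditivity of entropy,
$$h(W\mid\xi)-h(G\mid\xi)\le\frac{d_0}2\log2+\frac M4+B.\tag{5}$$

*A lower bound on the entropy increase.* The left side of (5) equals $I(Y;W\mid\xi)$. By data processing and the entropy power inequality, it is at least
$$I(Y;PW\mid\xi)=h(PG+Z\mid\xi)-h(PG\mid\xi)\ge\frac{d_0}2\log2+\frac12\big(h_{d_0}-h(PG\mid\xi)\big).$$
Comparing with (5) gives $h_{d_0}-h(PG\mid\xi)\le M/2+2B$.

*Conclusion.* Consider the relative entropy of the law of $PG$ given $\xi=x$, with respect to the standard Gaussian on $\mathcal N_{j(x)}$. Its $\mu$-average is
$$h_{d_0}-h(PG\mid\xi)+M/2\le M+2B.$$
For each $x$, use (F6) to couple this conditional law with a standard Gaussian on $\mathcal N_{j(x)}$. Add an independent standard Gaussian on the orthogonal complement, and call the result $g$. Given $\xi=x$, the vector $g$ is standard Gaussian and $G\in C_x(\psi)$. Hence
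$$\sum_x\mu(x)c_x(\psi)\le\mathbb E\|g-G\|^2\le2(M+2B)+m+(m-M)\le3m+4B.\qquad∎$$

The last lemma adapts the standard Gaussian comparison argument [6], [17] to independent task designs.

**Lemma 5.** *Let $f$ be a norm with $\mathbb E\operatorname{dist}(g,\partial f(x))^2\le\rho^2$, and let $\sqrt{n'}\ge\rho+3\tau+2$ with $\tau\ge0$. With $n'$ samples per task, with probability at least $1-(2r+1)e^{-\tau^2/2}$,*
$$f(x+\Delta)\ge f(x)+\|\Delta\|\qquad\text{for all }\Delta\in\mathcal N.$$

*Proof.* For $\|\Delta\|=1$ and unit vectors $u_1,\dots,u_r\in\mathbb R^{n'}$, define
$$A_{\Delta,u}=\sum_k\Big(\langle u_k,X^{(k)}\delta^{(k)}\rangle+\gamma_k\|\delta^{(k)}\|\Big),\qquad A'_{\Delta,u}=\sum_k\|\delta^{(k)}\|\langle\zeta_k,u_k\rangle-\langle g,\Delta\rangle,$$
where $\gamma_k,\zeta_k,g$ are independent standard Gaussians. The covariance of $A$ minus that of $A'$, at indices $(\Delta,u)$ and $(\tilde\Delta,\tilde u)$, is
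$$\sum_k\Big(\|\delta^{(k)}\|\|\tilde\delta^{(k)}\|-\langle\delta^{(k)},\tilde\delta^{(k)}\rangle\Big)\big(1-\langle u_k,\tilde u_k\rangle\big).$$
This is nonnegative, and it vanishes when $\Delta=\tilde\Delta$. So (F2) applies. We use the thresholds
$$b_\Delta=1+\tau\sum_k\|\delta^{(k)}\|-f'(x;\Delta),$$
where $f'(x;\Delta)$ is the directional derivative.

By (F1), with probability at least $1-(r+1)e^{-\tau^2/2}$, we have $\operatorname{dist}(g,\partial f(x))\le\rho+\tau$ and $\|\zeta_k\|\ge\rho+2\tau+1$ for all $k$. Also,
$$f'(x;\Delta)-\langle g,\Delta\rangle\ge-\operatorname{dist}(g,\partial f(x)),\qquad\sum_k\|\delta^{(k)}\|\ge1.$$
On that event, therefore, $\max_uA'_{\Delta,u}\ge b_\Delta$ for every $\Delta$. By (F2), the same inequalities hold for $A$ with at least the same probability.

Intersect with the event $\max_k\gamma_k\le\tau$. For every unit $\Delta\in\mathcal N$ we then obtain $f'(x;\Delta)\ge1$. Convexity finishes the proof. ∎

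### C. Proof of Theorem 2

Put $\tau=2\sqrt{\log s}$. Then $re^{-\tau^2/2}\to0$, $\tau=o(\sqrt s)$ and $\tau=o(\sqrt{\log p})$.

**(Success):** We use the least-squares dual certificate, as in [2], [5]. Consider $k\in I$; the other case is the same. Since column scaling preserves $\mathcal N$, it suffices to show that $\|\cdot\|_{1,\infty}$ recovers $\Theta=tv_k^\top D_J$.

Let $S$ be the support of $t$. There are $r_0$ columns of $\Theta$ equal to $t$, and no entry of $\Theta$ exceeds $1$ in absolute value. For these $r_0$ columns put
$$z^{(l)}=\frac1{r_0}X^{(l)\top}X_S^{(l)}\big(X_S^{(l)\top}X_S^{(l)}\big)^{-1}t_S,$$
and set the other columns of $Z$ to zero. Then $Z\perp\mathcal N$, and $z_j$ is a subgradient of $\|\cdot\|_\infty$ at $\theta_j$ for each $j\in S$. For $\Delta\in\mathcal N$, it follows that
$$\|\Theta+\Delta\|_{1,\infty}-\|\Theta\|_{1,\infty}\ge\sum_{j\notin S}(1-\|z_j\|_1)\|\delta_j\|_\infty.$$
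Since $n\ge s$, almost surely no nonzero $\Delta\in\mathcal N$ is supported on the rows in $S$. So it suffices to show that $\|z_j\|_1<1$ for all $j\notin S$.

By (F3), with probability $1-o(1)$, every $X_S^{(l)}$ has least singular value at least $b=\sqrt n-\sqrt s-\tau$. Condition on these matrices. For $j\notin S$, the $r_0$ nonzero entries of $z_j$ are independent centered Gaussians with standard deviation at most $\sqrt s/(r_0b)$. By (F1) and a union bound, with probability $1-o(1)$,
$$\max_{j\notin S}\|z_j\|_1\le\frac{\sqrt s}{b}\left(1+\frac{\sqrt{2\log p}+\tau}{\sqrt{r_0}}\right).$$
Under the assumed sample size, the right side is eventually below $1$. The same argument with $r_0=1$, applied to each task, proves the claim about separate $\ell_1$ minimization.

**(Failure):** Divide all matrices by $\sqrt s$, and rescale the argument of $f$ accordingly. Let $\mathcal T$ be the set of normalized $s$-sparse sign vectors. Every matrix $\Theta$ in the statement then lies in $te_k^\top+\eta Q$, where $(k,t)$ indexes $\bar\Theta$ and $\eta=2ra\to0$.

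Let $V$ consist of the vectors with exactly $s^2$ nonzero entries, each equal to $\pm s^{-3/2}$. Each such vector is an average of $s$ elements of $\mathcal T$ and has norm $R=s^{-1/2}$. Choosing the largest coordinate of $g$ in each of $s^2$ disjoint blocks gives
$$\omega(V)\ge\sqrt s\ \mathbb E\max_{j\le\lfloor p/s^2\rfloor}|g_j|=(1-o(1))\sqrt{2s\log p}.$$
The condition of Lemma 2 therefore holds eventually for $n\le(2-\varepsilon)s\log p$. Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

Write points as $(u,v,w)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{p-4}$. Let $\nu$ be uniform on the unit sphere of $\mathbb R^{p-4}$, and choose $\eta>0$ so that
$$\mathbb P\Big(\sqrt{1-\nu_1^2}\le1-2\eta\Big)\ge1-\varepsilon/2.$$
Choose an odd number $M$ of unit vectors $b_0,\dots,b_{M-1}\in\mathbb R^{p-4}$ whose convex hull contains the centered ball of radius $1-\eta$. Extend this sequence periodically.

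Let $N$ be a large multiple of $M$, and put $a=N^{-5/4}$ and $\beta=N^{-3/2}$. Let $c_j$ and $c'_j$ be the unit vectors in $\mathbb R^2$ at angles $2\pi j/N$ and $2\pi j/M$. Define
$$x_j=(c_j,\,ac'_j,\,\beta b_j),\qquad\mathcal A=\{x_j:0\le j<N\},\qquad\mathcal B=\{(0,v,0):v\in\mathbb R^2\}.$$

*(a)* Put $\Gamma=10p^3$, $\Lambda=5\Gamma+1$, and $\ell_j(u,v)=(\langle c_j,u\rangle+\langle c'_j,v\rangle)/(1+a)$. Define the norms
$$f_1=\max_j\big[\,|\ell_j|+\Lambda\|w-\ell_j\beta b_j\|\,\big]+\|(u,v)\|,\qquad f_2=\|(u,v)\|+\Lambda\|w\|.$$
Take $N$ large enough that $\Lambda\beta\le1$. Both norms then have Lipschitz constant at most $\Lambda+4\le60p^3$.

At $x_i$, the bracket indexed by $i$ equals $1$. If $j\equiv i\pmod M$ and $\ell_j\ge0$, the bracket equals $\ell_j+\Lambda\beta(1-\ell_j)\le1$. In all other cases, since $M$ is odd, $|\ell_j|\le1-\gamma a$ for some $\gamma>0$ depending only on $M$. The bracket is then at most $1-\gamma a+2\Lambda\beta$, which is below $1$ for large $N$. So the maximum is attained at $j=i$.

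For $\Delta=(u,v,w)$, it follows that
$$f_1(x_i+\Delta)-f_1(x_i)\ge\Lambda\|w\|-4\|(u,v)\|.$$
The same lower bound holds for $f_2$ at every point of $\mathcal B$. On the event of Lemma 3 with $n=4$, it is at least $\|\Delta\|$ for all $\Delta\in\mathcal N$.

*(b)* For $i\ne j$ we have $\|c_i-c_j\|\ge4/N$, while $a$ and $\beta$ are $o(1/N)$. Both claims follow for large $N$.

*(c)* The points $\bar x_j=(c_j,0,\beta b_j)$ lie in $\mathcal A+\mathcal B$. For each residue class modulo $M$, the corresponding $c_j$ form a regular polygon of inradius $\chi=\cos(\pi M/N)$. The convex hull of the $\bar x_j$ therefore contains
$$\{(u,0,\beta w):\ \|u\|\le\chi,\ \|w\|\le1-\eta\}.\tag{6}$$
Given a regularizer $f$, choose $j$ to maximize $f(\bar x_j)$. Then $f\le f(\bar x_j)$ on the set (6).

Split the design with $p-5$ rows as $[X_u\ X_v\ X_w]$. The kernel of $X_w$ is spanned by a uniformly random unit vector $\nu$. With $X_w^+$ denoting the pseudoinverse, set
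$$w=b_j-\langle b_j,\nu\rangle\nu+\frac{1-\chi}{\beta}X_w^+X_uc_j.$$
The point $(\chi c_j,0,\beta w)$ differs from $\bar x_j$ and has the same measurements.

Since $(1-\chi)/\beta=O(M^2N^{-1/2})$, for large $N$ the last term of $w$ has norm at most $\eta$ with probability at least $1-\varepsilon/2$, uniformly in $j$. By the choice of $\eta$, we then have $\|w\|\le1-\eta$ with probability at least $1-\varepsilon$. On this event the competing point lies in (6), so $f$ does not recover $\bar x_j$. ∎

## Appendix: Standard Facts

**(F1) Gaussian concentration** [18]. If $\phi$ is $L$-Lipschitz, then $\operatorname{Var}\phi(g)\le L^2$ and $\mathbb P(\phi(g)>\mathbb E\phi(g)+L\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$.

**(F2) Gordon's comparison** [17], [18]. Let $A_{ij}$ and $A'_{ij}$ be centered Gaussian arrays with $\mathbb EA_{ij}A_{kl}\ge\mathbb EA'_{ij}A'_{kl}$, and with equality when $i=k$. For any thresholds $b_i$,
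$$\mathbb P\big(\max_jA_{ij}\ge b_i\text{ for all }i\big)\ge\mathbb P\big(\max_jA'_{ij}\ge b_i\text{ for all }i\big).$$
By approximation, this also holds for continuous processes and thresholds on compact index sets.

**(F3) Gaussian matrices** [17]–[19]. Let $X$ be an $n\times p$ standard Gaussian matrix, and let $V$ be a finite symmetric set of vectors of norm $R$. Then
$$\mathbb E\min_{\|z\|=1}\max_{v\in V}\langle z,Xv\rangle\ge\omega(V)-R\sqrt n.$$
For $n\ge s$, the least singular value of an $n\times s$ standard Gaussian matrix is at least $\sqrt n-\sqrt s-\tau$ with probability at least $1-e^{-\tau^2/2}$.

**(F4) Semi-discrete transport** [20]. Let $\mu$ be a strictly positive probability vector on a finite set $\mathcal S\subset\mathbb R^d$. For some $\psi$, the maximizer of $\langle g,x\rangle-\psi(x)$ over $\mathcal S$ has law $\mu$. One may take any minimizer of $\mathbb E\max_x(\langle g,x\rangle-\psi(x))+\sum_x\mu(x)\psi(x)$, which is differentiable in $\psi$ and coercive modulo constants.

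**(F5) Entropy bounds** [21]. A random positive integer with mean $b$ has entropy at most $1+\log b$. For $U\in\mathbb R^k$ and any $v>0$,
$$h(U)\le\frac k2\log(2\pi v)+\frac{\mathbb E\|U\|^2}{2v}.$$
For independent $U,V\in\mathbb R^k$ with finite entropies and second moments, the entropy power inequality gives
$$h(U+V)\ge\frac{h(U)+h(V)}2+\frac k2\log2.$$

**(F6) Talagrand's inequality** [22]. A random vector $U$ whose law has relative entropy $D$ with respect to the standard Gaussian can be coupled with $g$ so that $\mathbb E\|U-g\|^2\le2D$.
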